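# Tensor Preconditioning from Two-Factor Cuts: Sharp Exponents, Certificates, and Noncommutative Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive-definite matrix on a tensor product of $k$ spaces can be preconditioned by a $k$-fold Kronecker product or, after dividing the modes into two groups, by a two-fold product. We determine how well the second problem controls the first. Suppose that the modes have dimension at most $n$ and that every division admits a preconditioned condition number at most $K$. Then some $k$-fold product achieves $K^{\Gamma}$, and the best exponent is $\Gamma=2\log_2r+O(\log\log r)$, where $r=\min\{k,n\}$. In particular, the exponent is bounded independently of the number of modes. This extends the Kalton–Roberts theorem on nearly additive set functions to operators on tensor products, with the sharp leading dependence on the mode dimension. For diagonal matrices the best exponent is instead $(1+o(1))\log_2\min\{k^2,n\}$, so noncommutativity doubles it when $k\ge n$. As consequences, one random division determines the optimal log condition number within a factor $O(\log r)$ with probability at least $1/2$, and one generalized eigenvalue determines each two-factor log condition number within a factor of two.

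**Key words.** positive-definite matrix, Kronecker product, tensor preconditioning, condition number, tensor marginal, Kalton–Roberts theorem

**MSC codes.** 15A69, 15B48, 39B82, 65F08, 65F35

## 1. Introduction

A preconditioner for a tensor-valued parameter can be factored in several ways. One may keep a positive-definite factor for each mode, as Shampoo does [13]. One may also flatten the tensor into a matrix and keep one factor for the rows and one for the columns. The second family is much larger, and it depends on how the modes are divided. We ask whether good two-factor preconditioners for all flattenings force a good preconditioner with one factor per mode.

Let $H$ be positive definite on $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$, and let $\kappa(G^{-1}H)$ be the ratio of the extreme eigenvalues of $G^{-1}H$. A *cut* is a set $S\subseteq[k]=\{1,\dots,k\}$. Define

$$
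K^\star(H)=\min_{G=G_1\otimes\cdots\otimes G_k}\kappa(G^{-1}H),\qquad
K_S(H)=\min_{G=G_S\otimes G_{S^c}}\kappa(G^{-1}H),
$$

where all factors are positive definite. Put $K_{\rm cut}(H)=\max_SK_S(H)$, so that $K_{\rm cut}\le K^\star$. For $k,n\ge2$, the *cut exponent* $\Gamma(k,n)$ is the least $\gamma$ such that

$$
K^\star(H)\le K_{\rm cut}(H)^\gamma
$$

whenever $H$ has at most $k$ modes, each of dimension at most $n$. The preconditioners for different cuts need not commute with one another or with $H$.

Removing one mode at a time gives an exponent linear in $k$. Our main result is

$$
\Gamma(k,n)=2\log_2r+O(\log\log r),\qquad r=\min\{k,n\}.
$$

Thus errors stop accumulating once the number of modes exceeds their dimension. For example, $K^\star\le K_{\rm cut}^{215}$ for any number of two-dimensional modes.

The starting point is Li's marginal criterion [17]: a Kronecker preconditioner is optimal when the two extreme eigenspaces of the preconditioned matrix carry density matrices with equal tensor marginals. An obstruction for $K^\star$ needs agreement only on single modes. An obstruction for $K_S$ needs agreement on all of $S$ and on all of $S^c$. The cut exponent is the cost of building the first kind of obstruction from the second.

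**Contributions.**

1. We determine $\Gamma(k,n)$ up to $O(\log\log\min\{k,n\})$, and up to an additive constant when $n\ge k\log^3k$ (Theorem 5.1).

2. We determine the exponent for diagonal $H$ to the same doubly logarithmic accuracy (Theorem 4.1). For $k\ge n$ it is asymptotically half as large, so fixed-basis examples miss the worst case.

3. We show that one random cut, and one generalized eigenvalue attached to it, bracket $\log K^\star$ within a factor independent of $k$ with probability at least $1/2$ (Section 6).

**Organization.** Section 2 discusses earlier work. Section 3 reduces the problem to matrix logarithms and gives the shared tools. Sections 4 and 5 treat diagonal and general matrices. Sections 6 and 7 give certificates and limitations. The proofs are in Appendix A.

## 2. Related Work

**Kronecker preconditioning.** Doğan, Ergür, and Tsigaridas [10] prove geodesic convexity of condition-number minimization over symmetric matrix groups. Li [17] studies the two-factor threshold. He proves the marginal criterion at the affine-invariant projection, notes its extension to several factors, and gives a fixed-basis dual formula and a threshold bracket with dimension-dependent constants. The fixed-basis problem is uniform approximation by sums of one-variable functions, which goes back to Diliberto and Straus [9]. Lemma 3.1 and Proposition 3.2 below adapt this duality. None of these works compares the $k$-factor threshold with those of the flattenings.

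**Nearly additive functions.** Kalton and Roberts [16] proved that a set function that is additive up to $\varepsilon$ on disjoint sets lies within $45\varepsilon$ of an additive one. Up to constants, this is the statement that the cut exponent is bounded for *diagonal* matrices with *two-dimensional* modes. The constant was improved in [5, 11, 15], and equal-marginal duality for set functions appears in [7]. We do not improve the constant in that case. Our Lemma 3.4 uses the split-and-recombine idea of [16], with the two-choice random graph of cuckoo hashing [18] in place of a concentrator.

Brudnyi and Kalton [6] show that the stability constant for affine functions on convex bodies is logarithmic in the total dimension. Their lower bound is a difference of two copies of Ribe's entropy function [20]. Our examples also subtract two entropies, but both act on the same modes.

**Flattenings and product tests.** In the Frobenius norm, flattenings control tensor approximation through the higher-order and hierarchical singular value decompositions [8, 12]. Harrow and Montanaro [14] show that swap tests, equivalently purities across random cuts, control the distance of a pure state from product states with absolute constants. These are Hilbert-space estimates. Theorem 5.1 shows that no absolute constant exists in the Loewner order.

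We also borrow four tools from quantum information: the convex-split idea of Anshu, Devabathini, and Jain [1], the optimal cloning bound [23], the Powers–Størmer inequality [19], and the overlap argument for monogamy games [21]. The forms needed here are proved or stated in the appendix.

| Setting | Earlier result | This paper |
|---|---|---|
| Diagonal, $n=2$ | Bound independent of $k$ [16] | Special case |
| Diagonal, general $n$ | Affine stability logarithmic in the total dimension [6] | $(1+o(1))\log_2\min\{k^2,n\}$ |
| General matrices | Frobenius and overlap estimates [8, 12, 14] | $(2+o(1))\log_2\min\{k,n\}$ in the Loewner order |
| Two-factor bracket | Dimension-dependent constants [17] | $K_S\le C_S\le K_S^2$ for an explicit eigenvalue $C_S$ |

## 3. Cuts, Marginals, and the Logarithmic Reduction

### 3.1. Partition thresholds

For a partition $\mathcal P$ of $[k]$, let $\mathcal K_{\mathcal P}$ be the set of products $\bigotimes_{B\in\mathcal P}G_B$ with positive-definite factors. Its logarithms form the linear space $\mathcal L_{\mathcal P}$ of sums $\sum_{B\in\mathcal P}X_B\otimes I_{B^c}$ with self-adjoint $X_B$. Write $\operatorname{osc}L=\lambda_{\max}(L)-\lambda_{\min}(L)$, and set

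$$
K_{\mathcal P}(H)=\min_{G\in\mathcal K_{\mathcal P}}\kappa(G^{-1}H),\qquad
\tau_{\mathcal P}(L)=\min_{X\in\mathcal L_{\mathcal P}}\operatorname{osc}(L-X).
$$

We write $\tau^\star$ for the partition into single modes, $\tau_S$ for the cut $S$, and $\tau_{\rm cut}=\max_S\tau_S$. Trivial cuts have $K_S=1$ and $\tau_S=0$.

We allow complex Hermitian matrices in the definition of $\tau_{\mathcal P}$. For real $L$ this changes nothing, since $X$ can be replaced by $(X+\overline X)/2$. A *state* is a positive semidefinite matrix of trace one. Its marginal $\rho_B$ is its partial trace over $B^c$. Unsubscripted logarithms are natural, and all implied constants are absolute.

**Lemma 3.1 (Marginal duality).** *For Hermitian $L$,*

$$
\tau_{\mathcal P}(L)=\max\{\operatorname{tr}L(\rho-\sigma):\ \rho,\sigma\text{ states},\ \rho_B=\sigma_B\text{ for all }B\in\mathcal P\}.
$$

**Proposition 3.2 (Logarithmic transfer).**

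1. *One has $\tau_{\mathcal P}(\log H)\le\log K_{\mathcal P}(H)$. Equality holds if $H$ is diagonal, and also if $G=I$ attains $K_{\mathcal P}(H)$.*
2. *For real symmetric $L$, one has $\varepsilon^{-1}\log K_{\mathcal P}(e^{\varepsilon L})\to\tau_{\mathcal P}(L)$ as $\varepsilon\downarrow0$.*
3. *The exponent $\Gamma(k,n)$ is the least $\gamma$ such that $\tau^\star(L)\le\gamma\,\tau_{\rm cut}(L)$ for all real symmetric $L$ in the same formats. The same holds when both $H$ and $L$ are restricted to be diagonal.*

For diagonal $H$, the proof shows that a diagonal preconditioner is optimal. Hence the fixed-basis obstruction of [17] excludes noncommuting Kronecker preconditioners as well.

### 3.2. Splitting and sparse modification

Replacing $\rho$ by $\rho_S\otimes\rho_{S^c}$ changes $\operatorname{tr}L\rho$ by at most $\tau_S(L)$. Repeating this operation gives a first bound.

**Proposition 3.3 (Separating cuts).** *If $\mathcal P$ is the common refinement of the cuts $S_1,\dots,S_t$, then*

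$$
K_{\mathcal P}(H)\le K_{S_t}(H)\prod_{j<t}K_{S_j}(H)^2.
$$

*In particular, $\Gamma(k,n)\le2\lceil\log_2k\rceil-1$ for every $n$.*

To remove the dependence on $k$, we stop splitting early and estimate what remains. We use the normalization

$$
\tau_{\rm cut}(L)\le1,\qquad \operatorname{osc}L\le M,\qquad F(\rho)=\operatorname{tr}L\rho. \tag{3.1}
$$

**Lemma 3.4 (Sparse modification).** *Assume (3.1), with arbitrary finite mode dimensions, and let $\delta>0$. Let $(T,\omega,\omega')$ be a random triple taking finitely many values, where $T\subseteq[k]$ and $\omega,\omega'$ are states with $\omega_{T^c}=\omega'_{T^c}$. If $\Pr(i\in T)\le\delta$ for every $i$, then*

$$
|\mathbb EF(\omega)-\mathbb EF(\omega')|\le14+8\delta M.
$$

### 3.3. A two-basis witness

Both lower bounds come from one construction. Give each of $k$ modes $\mathbb R^n$ two orthonormal bases, $(e_{i,a})_{a\in[n]}$ and $(f_{i,a})_{a\in[n]}$. Define the counting operators

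$$
N_a=\sum_{i=1}^k(e_{i,a}e_{i,a}^\top)^{(i)},\qquad
N'_a=\sum_{i=1}^k(f_{i,a}f_{i,a}^\top)^{(i)},
$$

where the superscript indicates the mode acted on. For a threshold $1\le\theta\le k$, put

$$
R=\sum_a[N_a-\theta I]_+,\qquad R'=\sum_a[N'_a-\theta I]_+.
$$

Each of $R$ and $R'$ has norm $k-\theta$. The construction needs them not to be large together.

**Lemma 3.5 (Two-basis witness).** *Suppose that $R+R'\preceq(1+\eta)kI$ with $0\le\eta\le1$. There is a function $\phi$ such that $L=\sum_a\phi(N_a)-\sum_a\phi(N'_a)$ satisfies*

$$
\tau_{\rm cut}(L)\le(1+\eta)k,\qquad
\tau^\star(L)\ge2k\bigl((1-\eta)\log_2(k/\theta)-3\bigr).
$$

*Consequently, $\tau^\star(L)\le\gamma\,\tau_{\rm cut}(L)$ with $\gamma\ge0$ forces $\gamma\ge2(1-2\eta)\log_2(k/\theta)-6$.*

## 4. Diagonal Matrices and the Fixed-Basis Exponent

Let $\Gamma_{\rm diag}(k,n)$ be the cut exponent restricted to diagonal $H$. By Proposition 3.2, it is a stability constant for real functions of $k$ variables with $n$ values each. It compares the uniform distance from sums $\sum_ig_i(x_i)$ with the largest distance, over all $S$, from sums $g(x_S)+h(x_{S^c})$.

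**Theorem 4.1 (Sharp fixed-basis exponent).** *As $r'=\min\{k^2,n\}\to\infty$,*

$$
\Gamma_{\rm diag}(k,n)=\log_2r'+O(\log\log r').
$$

The upper bound connects samples from two probability distributions through a butterfly network. Each mode is routed between samples that carry the same letter in that mode, and about $\log_2n$ levels provide enough matching pairs. This requires reading the letters of both samples, which cannot be done for general states without disturbing them.

## 5. Noncommuting Matrices and the Sharp Exponent

### 5.1. The main theorem

**Theorem 5.1 (Sharp cut exponent).** *As $r=\min\{k,n\}\to\infty$,*

$$
\Gamma(k,n)=2\log_2r+O(\log\log r). \tag{5.1}
$$

*More precisely, for all $k,n\ge2$ and every integer $j\ge6$,*

$$
\Gamma(k,n)\le\frac{2\lceil\log_2n\rceil+16j+58}{1-2^{5-j}}, \tag{5.2}
$$

*and for every integer $1\le s<k/2$,*

$$
\Gamma(k,n)\ge2\left(1-10\sqrt{\frac{s\log(9n)}n}\right)\log_2s-6. \tag{5.3}
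$$

*In particular, $\Gamma(k,2)<215$ for all $k$, and $\Gamma(k,n)=2\log_2k+O(1)$ when $n\ge k\log^3k$.*

### 5.2. Random splitting and nearly independent modes

For a state $\rho$ and an integer $m\ge1$, color the modes independently and uniformly by $c:[k]\to[m]$, and set

$$
\rho^{(m)}=\mathbb E_c\bigotimes_{a=1}^m\rho_{c^{-1}(a)}.
$$

This state has the same one-mode marginals as $\rho$. When $m$ is a power of two, it is reached by $\log_2m$ random splits. We write $\|\cdot\|_1$ for the trace norm.

**Lemma 5.2 (Decoupling).** *If all modes have dimension at most $n$ and $m\ge n$, then $\omega=\rho^{(m)}$ satisfies*

$$
\|\omega-\omega_i\otimes\omega_{[k]\setminus i}\|_1\le\sqrt{2n/m}\qquad\text{for every }i.
$$

A general convex-split estimate needs $m$ of order $n^2$, which would give the leading constant $4$ in the upper bound. The improvement comes from the color classes being disjoint: one mode cannot be strongly entangled with many of them.

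**Lemma 5.3 (Nearly independent modes).** *Assume (3.1), and let $\delta>0$. Let $\omega$ be a state with $\|\omega-\omega_i\otimes\omega_{[k]\setminus i}\|_1\le\delta$ for every $i$. Then for every integer $j\ge1$ and $q=2^j$,*

$$
\Bigl|F(\omega)-F\Bigl(\bigotimes_i\omega_i\Bigr)\Bigr|\le2j+28+8(q^2\delta+q^{-1})M.
$$

The triangle inequality alone would give $k\delta M$.

### 5.3. Incompatible bases and separation

**Lemma 5.4 (Counting in incompatible bases).** *Use the same two bases $(e_a)$ and $(f_a)$ in every mode. Let $1\le s<k/2$ be an integer. Suppose that every submatrix of $(e_a^\top f_b)_{a,b}$ with at most $s$ rows and at most $s$ columns has operator norm at most $\eta$. Then $R+R'\preceq(1+\eta)kI$ for $\theta=k/s$.*

A random orthogonal change of basis makes $\eta$ small for $s$ nearly as large as $n$. The diagonal construction reaches only about $\sqrt n$. Theorems 4.1 and 5.1 together show that this difference is unavoidable.

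**Corollary 5.5 (Noncommutative separation).** *Uniformly for $k\ge n$,*

$$
\frac{\Gamma(k,n)}{\Gamma_{\rm diag}(k,n)}\longrightarrow2\qquad(n\to\infty).
$$

**Remark 5.6 (Large condition numbers).** Regard $H^{\otimes N}$ as having $kN$ modes. Tensoring preconditioners gives $K_{\rm cut}(H^{\otimes N})\le K_{\rm cut}(H)^N$ and $K^\star(H^{\otimes N})\le K^\star(H)^N$. The second bound is an equality. To see this, replace $H$ by $G^{-1/2}HG^{-1/2}$ for an optimal $G$, tensor the dual states of Lemma 3.1, and apply Proposition 3.2(1). Thus, when $k$ is unrestricted, the exponent $(2-o(1))\log_2n$ is needed at arbitrarily large condition numbers.

## 6. Certificates from Few Cuts

The definition of $K_{\rm cut}$ involves exponentially many cuts, but a random one is representative.

**Corollary 6.1 (One random cut).** *Fix $H$, and let $T$ be a uniformly random subset of $[k]$. With probability at least $1/2$,*

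$$
K_T(H)\le K^\star(H)\le K_T(H)^{3\Gamma(k,n)}.
$$

Taking the largest of $t$ independent values lowers the failure probability to $2^{-t}$. The probability $1/2$ is optimal: if only two modes interact, half of all cuts fail to separate them.

The two-factor threshold can in turn be bracketed without optimizing over factors. On two copies of the tensor space, let $U_S$ exchange the two copies of each mode in $S$. Define

$$
C_S(H)=\lambda_{\max}\bigl((H\otimes H)^{-1}U_S(H\otimes H)U_S\bigr).
$$

For diagonal $H$, this is the largest cross-ratio of the flattened diagonal, the quantity in Birkhoff's projective diameter [4].

**Proposition 6.2 (Swap bracket).** *For every cut,*

$$
K_S(H)\le C_S(H)\le K_S(H)^2.
$$

*If the cuts $S_1,\dots,S_t$ separate every pair of modes, then*

$$
\max_jC_{S_j}(H)^{1/2}\le K^\star(H)\le\prod_{j=1}^tC_{S_j}(H).
$$

In particular, $C_S(H)>K^2$ for a single cut proves that no $k$-fold Kronecker product reaches condition number $K$.

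## 7. Discussion

The loss in passing from two factors to $k$ factors is governed by the smaller of the number of modes and their dimension. For many modes, the diagonal and general exponents differ by a factor of two. The upper bounds also hold for complex Hermitian $H$, with the same proofs.

The second-order term in (5.1) is not determined. We do not know whether $\Gamma(k,n)=2\log_2\min\{k,n\}+O(1)$ holds in all formats. The explicit constants are not optimized, and Proposition 3.3 is numerically stronger than (5.2) at every tensor order met in practice.

The upper bounds are proved by duality, so they give no procedure for assembling the $k$ factors from the two-factor solutions. Also, for $H$ of size $d$, the eigenvalue problem defining $C_S$ has size $d^2$. No claim about computational cost is made.

## Appendix A. Proofs

We write $\|\cdot\|$ for the operator norm. A *channel* is a completely positive trace-preserving map. We use the following standard facts.

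- **(F1)** If $0\prec A\preceq B$, then $\log A\preceq\log B$ [3].
- **(F2)** For $A,B\succeq0$, one has $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ [19].
- **(F3)** A linear map $\Lambda$ is completely positive if and only if $\sum_{x,y}E_{xy}\otimes\Lambda(E_{xy})\succeq0$, where the $E_{xy}$ are matrix units (Choi's theorem; see [3]).
- **(F4)** Orthogonal projections $P_1,\dots,P_m$ satisfy $\|\sum_aP_a\|\le1+(m-1)\max_{a\ne b}\|P_aP_b\|$. Indeed, their sum has the same norm as the block matrix $[P_aP_b]_{a,b}$.
- **(F5)** If $y$ is uniform on the unit sphere of $\mathbb R^n$ and $x$ is a unit vector, then $\Pr(x^\top y\ge u)\le e^{-nu^2/2}$ for $u\ge0$ [2]. The unit sphere of $\mathbb R^s$ has a $1/4$-net $\mathcal N$ with at most $9^s$ points, and $\|A\|\le2\max_{x,y\in\mathcal N}x^\top Ay$ for every real $s\times s$ matrix $A$ [22].

### A.1. The reduction

**Proof of Lemma 3.1.** We have $\operatorname{osc}(L-X)=\max_{\rho,\sigma}\operatorname{tr}(L-X)(\rho-\sigma)$. The pairs of states form a compact convex set, so the minimax theorem allows us to take the infimum over $X$ first. That infimum is $-\infty$ unless $\rho-\sigma$ is orthogonal to $\mathcal L_{\mathcal P}$. This orthogonality is equality of the marginals on every block. ∎

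**Proof of Proposition 3.2.** The inequality $\kappa(G^{-1}H)\le K$ is equivalent, after rescaling $G$, to $G\preceq H\preceq KG$. These inequalities confine $G$ to a compact subset of the positive-definite cone, in which $\mathcal K_{\mathcal P}=\exp\mathcal L_{\mathcal P}$ is closed. Hence $K_{\mathcal P}(H)$ is attained. For an optimal $G$, (F1) gives

$$
0\preceq\log H-\log G\preceq(\log K_{\mathcal P}(H))I,
$$

which proves the inequality in (1).

Put $L=\log H$. Taking diagonal parts preserves $\mathcal L_{\mathcal P}$ and does not increase oscillation. If $H$ is diagonal, a diagonal $X$ therefore attains $\tau_{\mathcal P}(L)$, and $G=e^X$ gives equality.

Now suppose that $I$ is optimal, and that $\operatorname{osc}(L-X)<\operatorname{osc}L$ for some real $X\in\mathcal L_{\mathcal P}$. For unit vectors $u$ and $v$ in the top and bottom eigenspaces of $L$,

$$
\operatorname{osc}L-u^\top Xu+v^\top Xv\le\operatorname{osc}(L-X)<\operatorname{osc}L.
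$$

By first-order eigenvalue perturbation, the right derivative of $\log\kappa(e^{-\varepsilon X/2}He^{-\varepsilon X/2})$ at zero is $\max_{u,v}(v^\top Xv-u^\top Xu)$. This is negative, contradicting optimality. Thus $\tau_{\mathcal P}(L)=\operatorname{osc}L=\log K_{\mathcal P}(H)$.

For (2), part (1) gives the lower bound. For the upper bound, take $G=e^{\varepsilon X}$ with $X$ optimal, and use

$$
e^{-\varepsilon X/2}e^{\varepsilon L}e^{-\varepsilon X/2}=I+\varepsilon(L-X)+O(\varepsilon^2).
$$

For (3), part (2) shows that a valid exponent is a valid linear constant. For the converse, call the replacement of $H$ by $G^{-1/2}HG^{-1/2}$, with $G$ optimal in $\mathcal K_{\mathcal P}$, *whitening for $\mathcal P$*. It makes $I$ optimal. It also preserves $K_{\mathcal P}$ and the threshold of every coarser partition. After whitening for the partition into single modes,

$$
\log K^\star(H)=\tau^\star(\log H)\le\gamma\,\tau_{\rm cut}(\log H)\le\gamma\log K_{\rm cut}(H).
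$$

The diagonal statement follows directly from the equality in (1). ∎

**Proof of Proposition 3.3.** Whiten for $\mathcal P$ and put $L=\log H$. Choose states $\rho,\sigma$ with equal marginals on the blocks of $\mathcal P$ and $\operatorname{tr}L(\rho-\sigma)=\log K_{\mathcal P}(H)$.

Apply $\rho\mapsto\rho_S\otimes\rho_{S^c}$ successively for $S=S_1,\dots,S_{t-1}$. The result is $\rho'=\bigotimes_C\rho_C$, where $C$ runs over the common refinement of these $t-1$ cuts. By Lemma 3.1, step $j$ changes the expectation of $L$ by at most $\tau_{S_j}(L)$. Define $\sigma'$ in the same way.

The marginal of $\rho'$ on $S_t$ is $\bigotimes_C\rho_{C\cap S_t}$, which equals that of $\sigma'$. The same holds on $S_t^c$. Therefore

$$
\log K_{\mathcal P}(H)\le\tau_{S_t}(L)+2\sum_{j<t}\tau_{S_j}(L),
$$

and Proposition 3.2(1) gives the claim. For the bound on $\Gamma$, label the modes by distinct binary strings of length $\lceil\log_2k\rceil$ and cut along each digit. ∎

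We record two consequences of (3.1). First, Lemma 3.1 gives

$$
|F(\rho)-F(\sigma)|\le1\quad\text{if }\rho_S=\sigma_S\text{ and }\rho_{S^c}=\sigma_{S^c}\text{ for some }S. \tag{A.1}
$$

Second, splitting along the binary digits of a coloring and then averaging gives

$$
|F(\rho)-F(\rho^{(m)})|\le\log_2m\quad\text{if $m$ is a power of two}. \tag{A.2}
$$

### A.2. Sparse modification and the witness

**Proof of Lemma 3.4.** Fix a product state $\pi=\bigotimes_i\pi_i$, and put

$$
g(A,\omega)=F(\omega_A\otimes\pi_{A^c})-F(\pi).
$$

For disjoint $A$ and $B$, the states

$$
\tfrac12\bigl(\omega_{A\cup B}\otimes\pi_{(A\cup B)^c}+\pi\bigr)
\quad\text{and}\quad
\tfrac12\bigl(\omega_A\otimes\pi_{A^c}+\omega_B\otimes\pi_{B^c}\bigr)
$$

have equal marginals on $A$ and on $A^c$. By (A.1),

$$
|g(A\cup B,\omega)-g(A,\omega)-g(B,\omega)|\le2. \tag{A.3}
$$

Likewise, $\frac12(\omega+\omega'_T\otimes\pi_{T^c})$ and $\frac12(\omega'+\omega_T\otimes\pi_{T^c})$ have equal marginals on $T$ and on $T^c$. Thus $\Delta=g(T,\omega)-g(T,\omega')$ differs from $F(\omega)-F(\omega')$ by at most $2$. It remains to prove $|\mathbb E\Delta|\le12+8\delta M$.

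*Step 1: Matching samples to bins.* Take $N$ independent samples $(T_a,\omega^a,\omega'^a)$ and $D=\lceil8\delta N\rceil$ bins. Give each sample two independent uniformly random bins. For a fixed mode $i$, we want to assign each sample with $i\in T_a$ to one of its two bins, using no bin twice.

By Hall's theorem, failure means that for some $j\ge1$ there are $j+1$ such samples whose bins all lie in a set of size $j$. This has probability at most

$$
\sum_{j=1}^D\binom N{j+1}\delta^{j+1}\binom Dj\Bigl(\frac jD\Bigr)^{2j+2}
\le\frac1D\sum_{j\ge1}j\Bigl(\frac{e^2}8\Bigr)^{j+1}=O(1/D).
$$

Here we used $\binom N{j+1}\le(eN/j)^{j+1}$ and $\binom Dj\le(eD/j)^j$. Since $k$ is fixed while $N\to\infty$, assignments exist for all modes with probability tending to one. By the law of large numbers, we can fix an outcome for which they exist and the sample mean of $\Delta$ is $\mathbb E\Delta+o(1)$.

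*Step 2: Recombining.* Split each $T_a$ into at most two pieces, according to the bin that sample $a$ uses in the assignment for each mode. The pieces sent to one bin are pairwise disjoint. For a bin $b$, let $\xi^b$ be the tensor product of the marginals of the corresponding $\omega^a$ on these pieces, with $\pi_i$ on all remaining modes. Define $\xi'^b$ in the same way from the $\omega'^a$.

There are at most $N$ splits and at most $2N$ merges. Applying (A.3) to each gives

$$
\Bigl|\sum_ag(T_a,\omega^a)-\sum_b\bigl(F(\xi^b)-F(\pi)\bigr)\Bigr|\le6N.
$$

The same holds for the primed states. Since $|F(\xi^b)-F(\xi'^b)|\le M$, the sample mean of $\Delta$ has absolute value at most $12+DM/N$. Let $N\to\infty$. ∎

**Proof of Lemma 3.5.** For $z\ge0$, define

$$
\psi(z)=\int_0^z[\log_2(u/\theta)]_+\,du,\qquad \phi(z)=\psi(z)-\tfrac12[z-\theta]_+.
$$

The function $\psi$ is convex and vanishes at zero. For $x,y\ge0$ and $z=x+y$, it follows that

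$$
0\le\psi(z)-\psi(x)-\psi(y)\le\psi(z)-2\psi(z/2)
=\int_0^z\bigl(\psi'(u)-\psi'(u/2)\bigr)\,du\le[z-\theta]_+.
$$

Hence

$$
|\phi(x+y)-\psi(x)-\psi(y)|\le\tfrac12[x+y-\theta]_+. \tag{A.4}
$$

For a cut $S$, write $N_a=N_{a,S}+N_{a,S^c}$ by splitting the sum over modes, and do the same for $N'_a$. The two summands commute. The matrix

$$
X=\sum_a\bigl(\psi(N_{a,S})+\psi(N_{a,S^c})-\psi(N'_{a,S})-\psi(N'_{a,S^c})\bigr)
$$

lies in $\mathcal L_{\{S,S^c\}}$. Applying (A.4) separately in each of the two product bases gives

$$
-\tfrac12(R+R')\preceq L-X\preceq\tfrac12(R+R').
$$

Thus $\tau_S(L)\le(1+\eta)k$.

For the lower bound, put $\lambda=\log_2(k/\theta)$ and consider

$$
\rho=\frac1n\sum_a\bigotimes_ie_{i,a}e_{i,a}^\top,\qquad
\sigma=\frac1n\sum_a\bigotimes_if_{i,a}f_{i,a}^\top.
$$

All their one-mode marginals equal $I/n$. The expectation of $\sum_a\phi(N_a)$ in $\rho$ is

$$
\phi(k)=k\lambda-(k-\theta)(\log_2e+\tfrac12)\ge k(\lambda-2).
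$$

Also $\operatorname{tr}R\rho=k-\theta$, so the hypothesis gives $\operatorname{tr}R'\rho\le\eta k+\theta$. On $[0,k]$ we have $\phi(z)\le\lambda[z-\theta]_+$, and hence $\sum_a\phi(N'_a)\preceq\lambda R'$. Using $\theta\lambda\le k$, we obtain

$$
\operatorname{tr}L\rho\ge k(\lambda-2)-\lambda(\eta k+\theta)\ge k\bigl((1-\eta)\lambda-3\bigr).
$$

By symmetry, $-\operatorname{tr}L\sigma$ obeys the same bound. Lemma 3.1 gives the estimate on $\tau^\star(L)$. The last assertion follows from $(1-\eta)/(1+\eta)\ge1-2\eta$. ∎

### A.3. The fixed-basis exponent

**Proof of Theorem 4.1.** For the upper bound, let $L$ be diagonal with $\tau_{\rm cut}(L)\le1$. Subtracting an optimal diagonal sum of one-mode terms leaves every $\tau_S$ unchanged. We may therefore assume (3.1) with $M=\tau^\star(L)$. Taking diagonal parts in Lemma 3.1 gives probability distributions $\rho,\sigma$ on strings, with common marginals $p_i$, such that $M=F(\rho)-F(\sigma)$.

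*Step 1: One switch.* For a tuple $\mathbf q=(q_1,\dots,q_k)$ of probability vectors, let $F(\mathbf q)$ be the value of $F$ at their product. We claim that

$$
\mathbf q^1+\mathbf q^2=\mathbf r^1+\mathbf r^2
\quad\Longrightarrow\quad
|F(\mathbf q^1)+F(\mathbf q^2)-F(\mathbf r^1)-F(\mathbf r^2)|\le2. \tag{A.5}
$$

In each mode, set $z^{\alpha\beta}=q^\alpha r^\beta/(q^1+q^2)$ entrywise, with $0/0=0$. Then $q^\alpha=z^{\alpha1}+z^{\alpha2}$ and $r^\beta=z^{1\beta}+z^{2\beta}$. The vectors $z^{11},z^{22}$ have a common total mass $\mu$, and $z^{12},z^{21}$ have mass $1-\mu$.

Build two strings and a set $S$ independently over the modes. With probability $\mu$, draw the two letters from the normalizations of $z^{11}$ and $z^{22}$. Otherwise draw them from the normalizations of $z^{12}$ and $z^{21}$, and put the mode in $S$. The strings have the product laws $\mathbf q^1,\mathbf q^2$. After exchanging their letters on $S$, they have the laws $\mathbf r^1,\mathbf r^2$. For each outcome, (A.1) shows that the exchange alters the sum of their $F$-values by at most $2$. This proves (A.5).

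*Step 2: The network.* Let $m=2^t$. Draw independent strings $u^a\sim\rho$ and $v^b\sim\sigma$ for $a,b\in\{0,1\}^t$. The network has levels $0,\dots,t$, each with nodes labeled by $\{0,1\}^t$. At level $j$, the route $(a,b)$ visits the node $(b_1,\dots,b_j,a_{j+1},\dots,a_t)$. Every node lies on $m$ routes.

Fix a mode $i$ and give each route the weight

$$
w_{ab}=\frac{\mathbf 1\{u_i^a=v_i^b\}}{m\,p_i(u_i^a)}.
$$

Its conditional mean given either $u^a$ or $v^b$ is $1/m$. Distinct weights are therefore uncorrelated, and $\mathbb Ew_{ab}^2\le n/m^2$. The total weight $Z_\nu$ through a node $\nu$ has mean $1$ and variance at most $n/m$.

Divide each $w_{ab}$ by the maximum of $1$ and the values $Z_\nu$ on its route. Call the new weights $\widetilde w_{ab}$ and the new totals $\widetilde Z_\nu$. Then $\widetilde Z_\nu\le1$, and the total weight lost is at most $\sum_\nu[Z_\nu-1]_+$. Consequently,

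$$
\mathbb E\sum_{a,b}\widetilde w_{ab}\ge m(1-\delta),\qquad \delta=(t+1)\sqrt{n/m}. \tag{A.6}
$$

Let $q_i^\nu$ be the probability vector that puts mass $\widetilde w_{ab}$ on the letter $u_i^a$ for each route through $\nu$, and the remaining mass $1-\widetilde Z_\nu$ on the letter $1$. Doing this for every mode defines a tuple $\mathbf q^\nu$.

*Step 3: Comparing levels.* Take two labels that differ only in position $j$. The two nodes with these labels at level $j-1$ together carry the same routes as the two at level $j$. Their tuples have equal sums, so (A.5) applies. The average of $F(\mathbf q^\nu)$ over a level thus changes by at most $1$ from each level to the next.

At level $0$, a string drawn from $\mathbf q^a$ is obtained from $u^a$ by overwriting some modes with the letter $1$. For uniformly random $a$, (A.6) shows that each mode is overwritten with probability at most $\delta$. The same holds at level $t$ with $v^b$, because $u_i^a=v_i^b$ on routes of positive weight. Taking expectations and applying Lemma 3.4 at both ends gives

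$$
M\le t+28+16\delta M.
$$

For large $n$, choose $t=\lceil\log_2n+4\log_2\log_2n\rceil$. Then $\delta=O(1/\log n)$, and $M\le\log_2n+O(\log\log n)$. This is the upper bound when $n\le k^2$. When $k^2<n$, use Proposition 3.3.

*Step 4: The lower bound.* The exponent is nondecreasing in both arguments, so it suffices to treat $n=k^2$ with $k$ large. Put $\theta=\lceil\log_2n\rceil$, so that $3\le\theta\le k$. Index the standard basis by $\mathbb Z_n$, and choose independent uniform shifts $h_i\in\mathbb Z_n$. Use the bases $e_{i,a}=e_a$ and $f_{i,a}=e_{a-h_i}$. All counting operators are then diagonal.

For nonempty $A,B\subseteq\mathbb Z_n$ of size at most $k/\theta$, put $j=|A|+|B|$ and $E(A,B)=\#\{i:h_i\in B-A\}$. Since $|A||B|\le jk/(2\theta)$,

$$
\Pr\bigl(E(A,B)\ge\theta j\bigr)
\le\Bigl(\frac{ek}{\theta j}\cdot\frac{|A||B|}n\Bigr)^{\theta j}
\le\Bigl(\frac e{2\theta^2}\Bigr)^{\theta j}\le n^{-2j}.
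$$

There are at most $(2n)^j$ pairs of total size $j$, and $\sum_{j\ge2}(2/n)^j<1$. We can therefore fix shifts with $E(A,B)\le\theta(|A|+|B|)$ for all such pairs. This inequality also holds when $A$ or $B$ is empty.

Given a string $x$, let $A$ be the set of letters occurring more than $\theta$ times among the $x_i$. Let $B$ be the corresponding set for the $x_i+h_i$. Both have size at most $k/\theta$. The diagonal entry of $R+R'$ at $x$ is

$$
\#\{i:x_i\in A\}+\#\{i:x_i+h_i\in B\}-\theta(|A|+|B|)
\le k+E(A,B)-\theta(|A|+|B|)\le k.
$$

Lemma 3.5 with $\eta=0$ now gives $\Gamma_{\rm diag}(k,k^2)\ge2\log_2(k/\theta)-6$, as required. ∎

### A.4. The general exponent

**Proof of Lemma 5.2.** By continuity, assume $\rho\succ0$. Fix $i$ and condition on the colors of the other modes. Let $B_a\subseteq[k]\setminus\{i\}$ be the class of color $a$. Put $\beta_a=\rho_{B_a}$ and $\beta=\bigotimes_a\beta_a$; an empty class contributes the scalar $1$. The conditional state minus $\rho_i\otimes\beta$ is

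$$
X=\frac1m\sum_a(\rho_{iB_a}-\rho_i\otimes\beta_a)\otimes\bigotimes_{b\ne a}\beta_b.
$$

It suffices to prove $\|X\|_1^2\le2n/m$, since averaging $X$ over the colors gives $\omega-\omega_i\otimes\omega_{[k]\setminus i}$.

*Step 1: Orthogonality.* Let $Q=I_i\otimes\beta$, so that $\operatorname{tr}Q=n_i$. Hölder's inequality with exponents $4,2,4$ gives

$$
\|X\|_1^2\le n_i\|Q^{-1/4}XQ^{-1/4}\|_F^2.
$$

Suppressing identity factors, we have

$$
Q^{-1/4}XQ^{-1/4}=\frac1m\sum_aY_a\otimes\bigotimes_{b\ne a}\beta_b^{1/2},\qquad
Y_a=\beta_a^{-1/4}\rho_{iB_a}\beta_a^{-1/4}-\rho_i\otimes\beta_a^{1/2}.
$$

Since $\operatorname{Tr}_{B_a}(Y_a\beta_a^{1/2})=0$, the $m$ summands are orthogonal in the Frobenius inner product. Put $J_a=\beta_a^{-1/2}\rho_{iB_a}\beta_a^{-1/2}$. Expanding the square gives $\|Y_a\|_F^2=\operatorname{tr}(\rho J_a)-\operatorname{tr}\rho_i^2$. Therefore

$$
\|X\|_1^2\le\frac{n_i}{m^2}\Bigl\|\sum_aJ_a\Bigr\|. \tag{A.7}
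$$

*Step 2: The cloning bound.* We have $J_a\succeq0$ and $\operatorname{Tr}_iJ_a=I$. By (F3), $J_a=\sum_{x,y}E_{xy}\otimes\Lambda_a(E_{xy})$ for a unital completely positive map $\Lambda_a$.

On $(\mathbb C^{n_i})^{\otimes(m+1)}$, let $P_a$ project onto $n_i^{-1/2}\sum_xe_x\otimes e_x$ in the factors $0$ and $a$. For $a\ne b$ one has $P_aP_bP_a=n_i^{-2}P_a$, so $\|P_aP_b\|=1/n_i$. By (F4),

$$
n_i\sum_aP_a\preceq(n_i+m-1)I.
$$

The sets $B_a$ are disjoint, so we may apply the unital positive map $\mathrm{id}\otimes\Lambda_1\otimes\cdots\otimes\Lambda_m$. This yields $\sum_aJ_a\preceq(n_i+m-1)I$. Since $m\ge n\ge n_i$, (A.7) gives $\|X\|_1^2\le2n/m$. ∎

**Proof of Lemma 5.3.** We may assume $\delta\le1$, since otherwise the bound exceeds $M$.

*Step 1: Purification.* Double every mode and replace $L$ by $L\otimes I$. This preserves (3.1), and we still write $F$ for the expectation. With $\operatorname{vec}A=\sum_{x,y}A_{xy}e_x\otimes e_y$, define

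$$
\xi=\operatorname{vec}\omega^{1/2},\qquad \zeta_i=\operatorname{vec}\omega_i^{1/2},\qquad
\Omega=\xi\xi^*,\qquad \pi=\bigotimes_i\zeta_i\zeta_i^*.
$$

Then $F(\Omega)=F(\omega)$ and $F(\pi)=F(\bigotimes_i\omega_i)$. By (F2),

$$
\bigl\|\xi-\zeta_i\otimes\operatorname{vec}\omega_{[k]\setminus i}^{1/2}\bigr\|^2\le\delta.
$$

Projecting onto the orthogonal complement of $\zeta_i$ in the doubled mode $i$ gives

$$
\zeta_i^*\Omega_i\zeta_i\ge1-\delta. \tag{A.8}
$$

*Step 2: Two channels on one mode.* Put $\ell=q^2$. Fix a doubled mode, with space $\mathcal H$ and unit vector $\zeta=\zeta_i$. Let $\Phi$ be the channel from $\mathcal H^{\otimes\ell}$ to $\mathcal H$ that keeps one uniformly random copy and traces out the rest. Define linear maps $\mathcal H^{\otimes\ell}\to\mathcal H$ by

$$
V_a=(\zeta^*)^{\otimes(a-1)}\otimes I\otimes(\zeta^*)^{\otimes(\ell-a)},\qquad
V_0=\zeta(\zeta^*)^{\otimes\ell},\qquad W_a=(I-\zeta\zeta^*)V_a,
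$$

for $1\le a\le\ell$. Then

$$
V_a=V_0+W_a,\qquad W_aV_0^*=0,\qquad W_aW_b^*=\mathbf 1\{a=b\}(I-\zeta\zeta^*).
$$

It follows that $C=V_0-q^{-1}\sum_aW_a$ satisfies $CC^*=I$. Hence

$$
\Psi(X)=CXC^*+\operatorname{tr}\bigl((I-C^*C)X\bigr)\zeta\zeta^*
$$

is a channel.

Put $p=1/(q+1)$ and $\Xi=(1-p)\Phi+p\Psi$. We claim that

$$
\Xi=\Xi^0+\Xi^1,\qquad \Xi^0(X)=V_0XV_0^*,\qquad \Xi^1\text{ completely positive}. \tag{A.9}
$$

Let $V$ be the random operator equal to $C$ with probability $p$ and to each of $V_1,\dots,V_\ell$ with probability $(1-p)/\ell$. Each $V_a$ is a Kraus operator of the partial trace that keeps copy $a$. Thus $X\mapsto\Xi(X)-\mathbb E[VXV^*]$ is completely positive. Moreover, $(1-p)/\ell=p/q$, so $\mathbb EV=V_0$. Therefore

$$
\mathbb E[VXV^*]=V_0XV_0^*+\mathbb E\bigl[(V-V_0)X(V-V_0)^*\bigr],
$$

which proves (A.9).

*Step 3: Two sparse modifications.* Construct these channels for every mode and apply them to $\Omega^{\otimes\ell}$. We have $(\bigotimes_i\Phi_i)(\Omega^{\otimes\ell})=\Omega^{(\ell)}$. By (A.2),

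$$
|F(\Omega)-F(\Omega^{(\ell)})|\le2j.
$$

The state $\Theta=(\bigotimes_i\Xi_i)(\Omega^{\otimes\ell})$ is the average of the states obtained by using $\Psi_i$ instead of $\Phi_i$ on a random set $T$ with $\Pr(i\in T)=p$. This substitution does not affect the marginal on $T^c$. Lemma 3.4 gives

$$
|F(\Omega^{(\ell)})-F(\Theta)|\le14+8M/q.
$$

Finally, expand $\Theta$ using (A.9), and index each term by the set $T$ of modes where $\Xi_i^1$ is used. Each term is the tensor product of a positive semidefinite matrix on $T$ with $\pi_{T^c}$. The traces of the terms form a probability distribution on $T$. Since the $\Xi_i$ preserve trace, (A.8) gives

$$
\Pr(i\notin T)=\operatorname{tr}\Xi_i^0(\Omega_i^{\otimes\ell})=(\zeta_i^*\Omega_i\zeta_i)^\ell\ge1-\ell\delta.
$$

Lemma 3.4, applied to the normalized terms and $\pi$, gives

$$
|F(\Theta)-F(\pi)|\le14+8q^2\delta M.
$$

Adding the three estimates proves the lemma. ∎

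**Proof of Lemma 5.4.** Fix a mode $i$ and disjoint sets $U,V\subseteq[k]\setminus\{i\}$ of size $s$. Let $\Pi$ project onto the $e$-basis strings whose letter at $i$ also occurs in $U$. Let $\Pi'$ project onto the $f$-basis strings whose letter at $i$ also occurs in $V$.

Decompose the space according to the $e$-letters on $U$ and the $f$-letters on $V$. On each summand, $\Pi+\Pi'$ acts on mode $i$ as $P+Q$. Here $P$ projects onto the span of at most $s$ of the $e_a$, and $Q$ onto the span of at most $s$ of the $f_b$. Thus $\|PQ\|\le\eta$, and (F4) gives $\Pi+\Pi'\preceq(1+\eta)I$.

Average over uniformly random disjoint $U,V$, and sum over $i$. The operator $\sum_i\mathbb E\Pi$ is diagonal in the $e$-basis. In a given string, a letter occurring $z\ge1$ times contributes

$$
z\left(1-\binom{k-z}s\Big/\binom{k-1}s\right)
\ge z\bigl(1-(1-s/k)^{z-1}\bigr)\ge[z-k/s]_+.
$$

The last step uses $zx^{z-1}\le1/(1-x)$ for $0\le x<1$. Hence $\sum_i\mathbb E\Pi\succeq R$. Similarly $\sum_i\mathbb E\Pi'\succeq R'$, and the claim follows. ∎

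**Proof of Theorem 5.1.** By Proposition 3.2, it suffices to compare $\tau^\star$ with $\tau_{\rm cut}$.

*Upper bound.* Let $\tau_{\rm cut}(L)\le1$. After subtracting an optimal sum of one-mode terms, (3.1) holds with $M=\tau^\star(L)$. By Lemma 3.1, $M=F(\rho)-F(\sigma)$ for two states with equal one-mode marginals. Put $\pi=\bigotimes_i\rho_i=\bigotimes_i\sigma_i$.

Let $q=2^j$ and $m=2^{\lceil\log_2n\rceil+6j+1}$. By Lemma 5.2, the state $\rho^{(m)}$ satisfies the hypothesis of Lemma 5.3 with $\delta=q^{-3}$. Combining that lemma with (A.2) gives

$$
|F(\rho)-F(\pi)|\le\lceil\log_2n\rceil+8j+29+16M/q.
$$

The same holds for $\sigma$. Therefore

$$
M\le2\lceil\log_2n\rceil+16j+58+2^{5-j}M,
$$

which proves (5.2). For $n=2$ and $j=8$, the bound is $1504/7<215$. The choice $j=6+\lceil\log_2\log_2(2n)\rceil$ gives

$$
\Gamma(k,n)\le2\log_2n+16\log_2\log_2(2n)+O(1).
$$

Together with Proposition 3.3, this is the upper bound in (5.1).

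*Lower bound.* Put $\eta=5\sqrt{s\log(9n)/n}$. If $\eta>1$, then (5.3) is trivial. Assume $\eta\le1$, so that $s\le n$.

Let $O$ be a Haar-distributed orthogonal matrix. By (F5), the probability that some $s\times s$ submatrix of $O$ has norm greater than $\eta$ is at most

$$
(9n)^{2s}e^{-n\eta^2/8}=(9n)^{2s-25s/8}<1.
$$

Fix $O$ with no such submatrix, and put $f_a=Oe_a$. Lemmas 5.4 and 3.5, with $\theta=k/s$, prove (5.3).

For (5.1), use $\Gamma(k,n)\ge\Gamma(r,r)$ and take $s=\lfloor r/\log^3r\rfloor$. Then $\eta=O(1/\log r)$, so

$$
\Gamma(k,n)\ge2\log_2r-6\log_2\log r-O(1).
$$

If $k$ is large and $n\ge k\log^3k$, take $s=\lfloor(k-1)/2\rfloor$ instead. Then $\eta=O(1/\log k)$ and $\Gamma(k,n)\ge2\log_2k-O(1)$, which matches Proposition 3.3. ∎

**Proof of Corollary 5.5.** For $k\ge n$, both $\min\{k,n\}$ and $\min\{k^2,n\}$ equal $n$. Divide the estimates of Theorems 5.1 and 4.1. ∎

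### A.5. Certificates

**Proof of Corollary 6.1.** The lower bound always holds. Choose $S$ with $K_S=K_{\rm cut}$. For every $T$, the common refinement of the cuts $T$ and $T\triangle S$ refines the cut $S$. Proposition 3.3 gives

$$
K_{\rm cut}\le K_T^2K_{T\triangle S}.
$$

Thus at least one of $K_T$ and $K_{T\triangle S}$ is at least $K_{\rm cut}^{1/3}$. The map $T\mapsto T\triangle S$ preserves the uniform distribution, so $K_T^3\ge K_{\rm cut}$ with probability at least $1/2$. Now use the definition of $\Gamma$. ∎

**Proof of Proposition 6.2.** Choose $G=G_S\otimes G_{S^c}$ with $G\preceq H\preceq K_SG$. Since $G\otimes G$ commutes with $U_S$,

$$
U_S(H\otimes H)U_S\preceq K_S^2\,G\otimes G\preceq K_S^2\,H\otimes H.
$$

This proves $C_S\le K_S^2$. The same commutation shows that $C_S$ is unchanged by whitening for any partition that refines the cut $S$.

Put $L=\log H$ and $\Lambda=L\otimes I+I\otimes L$. By definition, $U_S(H\otimes H)U_S\preceq C_S\,H\otimes H$. Conjugating by $U_S$ gives the reverse comparison with the same constant. By (F1),

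$$
\|\Lambda-U_S\Lambda U_S\|\le\log C_S.
$$

Both one-copy marginals of $U_S(\rho\otimes\rho)U_S$ equal $\rho_S\otimes\rho_{S^c}$. Taking the expectation in $\rho\otimes\rho$ therefore gives

$$
\bigl|\operatorname{tr}L(\rho-\rho_S\otimes\rho_{S^c})\bigr|\le\tfrac12\log C_S. \tag{A.10}
$$

Whiten for the cut $S$, and apply (A.10) to the two optimal states in Lemma 3.1. They have the same marginals on $S$ and on $S^c$, so $\log K_S\le\log C_S$.

For the last assertion, whiten for the partition into single modes. Splitting either optimal dual state along $S_1,\dots,S_t$ produces the same product state. Summing (A.10) along both sequences gives $\log K^\star\le\sum_j\log C_{S_j}$. The lower bound follows from $C_{S_j}^{1/2}\le K_{S_j}\le K^\star$. ∎
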